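\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{fact}[prop]{Fact}
\newtheorem{dfn}[prop]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\WS}{\mathrm{WinningStrategy}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Ex}{\mathbf{E}}

\title{Wordle is NP-complete with Two-Letter Words, and under Unique Games its Approximation Threshold is the Word Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

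\begin{abstract}
Deciding whether a Wordle instance has a winning strategy is known to be NP-complete, already for words of length five. We prove that it is NP-complete for every fixed word length $d\geq 2$, and we study how well the optimal worst-case number of guesses can be approximated. For all fixed $d$ and $\varepsilon>0$, a strategy within a factor $d+\varepsilon$ of optimal can be found in polynomial time. Assuming the Unique Games Conjecture, the factor $d-\varepsilon$ is NP-hard for every $d\geq2$, even if every allowed guess is a possible target. We also show that, for words of unbounded length, the decision problem is W[2]-hard parameterized by the alphabet size.
\end{abstract}

\section{Introduction}

In Wordle, a player tries to name a hidden target word in a limited number of guesses. After each guess, every letter of the guessed word is marked as correctly placed, misplaced, or absent. In the general form of the game, the target comes from a word list $W$, the guesses come from a dictionary $D\supseteq W$, all words have length $d$, and the player has $g$ guesses. The problem $\WS$ asks whether the player can win against every target. Rosenbaum~\cite{Ros} proved that it is NP-complete.

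We sharpen this theorem by asking how short the words can be, and how many extra guesses the player can be given, before the problem becomes easy. We show that $\WS$ is NP-complete for every fixed $d\geq2$, even if $D=W$ (Theorem~\ref{thm:npc}). The remaining case $d=1$ is trivial.

Our main result is a pair of matching bounds for the second question. For all fixed $d$ and $\varepsilon>0$, a polynomial-time algorithm finds a strategy that uses at most $d+\varepsilon$ times the optimal number of guesses (Theorem~\ref{thm:alg}). Conversely, assuming the Unique Games Conjecture (UGC), for every $d\geq2$ it is NP-hard to distinguish instances that can be won in $g$ guesses from instances that cannot be won in $(d-\varepsilon)g$ guesses, even if $D=W$ (Theorem~\ref{thm:gap}). Thus, if the UGC holds and $\mathrm P\neq\mathrm{NP}$, the approximation threshold of Wordle is exactly the word length. A proof of the UGC has been given in a recent preprint~\cite{UGT}, and with that result Theorem~\ref{thm:gap} needs no hypothesis. We keep the hypothesis explicit. Without using it, we prove hardness of the factor $(d-1)^2/d-\varepsilon$ for $d\geq3$.

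Finally, when the word length is unbounded, we show that $\WS$ is W[2]-hard parameterized by the size of the alphabet (Theorem~\ref{thm:alphabet}).

\subsection{Related Work}

Rosenbaum's reduction~\cite{Ros} uses words of unbounded length. Independently, Lokshtanov and Subercaseaux~\cite{LS} proved NP-hardness for $d=5$ and $D=W$, and showed that in this case approximation within $1+1/390$ is NP-hard. In the same setting, Theorem~\ref{thm:gap} gives $16/5-\varepsilon$ unconditionally and the optimal $5-\varepsilon$ under the UGC. They also proved W[2]-hardness in the parameter $g$, gave a polynomial-time algorithm for each fixed alphabet, and asked whether the problem is fixed-parameter tractable in the alphabet size (their Open Problem~2). Theorem~\ref{thm:alphabet}, which modifies their reduction, shows that it is not, unless $\mathrm{FPT}=\mathrm W[2]$. On the algorithmic side, general results on decision trees give the ratio $O(\log\abs W)$; see, e.g.,~\cite{CLS}. We know of no earlier constant ratio for fixed $d$.

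Our algorithm rounds a Sherali--Adams relaxation~\cite{SA}. The idea of conditioning a solution until further conditioning has little effect comes from the correlation rounding of Barak, Raghavendra and Steurer~\cite{BRS} and of Raghavendra and Tan~\cite{RT}. Here the conditioning is interleaved with the play of the game.

Both~\cite{Ros} and~\cite{LS} derive hardness from the fact that the guesses made while nothing is found must form a dominating set. We use the same idea with edge domination in hypergraphs. For graphs, Dudycz, Lewandowski and Marcinkowski~\cite{DLM} proved that edge domination is hard to approximate within $2-\varepsilon$ under the UGC, by finding a matching that spans the vertex cover in the reduction of Khot and Regev~\cite{KR}. They left unweighted hypergraphs open. Lemma~\ref{lem:ug} follows their plan for all $d$, and its case $d=2$ is their theorem.

\section{Preliminaries}

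We work in the model of~\cite{Ros}.

\begin{dfn}
A \dft{Wordle instance} $(\Sigma,d,D,W,g)$ consists of a finite alphabet $\Sigma$, a word length $d$, explicitly listed sets $\varnothing\neq W\subseteq D\subseteq\Sigma^d$, and a game length $g$. If the target is $w$, the \dft{response} to a guess $u$ is the vector $\Omega_w(u)\in\set{0,1,2}^d$ given by
\begin{equation}\label{eqn:oracle}
\Omega_w(u)_i=
\begin{cases}
2&\text{if } w_i=u_i,\\
1&\text{if } w_i\neq u_i \text{ and } \abs{\set{j\leq i: u_j=u_i,\ u_j\neq w_j}}\leq\abs{\set{j: w_j=u_i,\ w_j\neq u_j}},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
A \dft{strategy} maps every finite sequence of guesses and responses to a next guess in $D$. It is \dft{winning} if, for every target $w\in W$, one of its first $g$ guesses is $w$.
\end{dfn}

We write $\opt(D,W)$ for the least $g$ that admits a winning strategy. Clearly $\opt(D,W)\leq\abs W$, with equality if $d=1$.

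\begin{fact}[\cite{Ros}]\label{fact:ros}
$\WS$ is in NP. For every fixed $g$, one can decide in polynomial time whether a winning strategy exists, and find one if so.
\end{fact}

By~\eqref{eqn:oracle}, a letter of $u$ occurs in $w$ if and only if one of its occurrences in $u$ receives a nonzero mark. Once a letter $a$ is known to occur in the target, the player can \dft{locate} it, that is, find all its positions, with at most $d$ guesses. For each position $i$, the player guesses a word of $W$ with $a$ in position $i$, if there is one, and checks whether that position is marked $2$.

\subsection{Patterns}

Let $\bot\notin\Sigma$ be a \dft{blank}. For a string $w\in(\Sigma\cup\set\bot)^d$, let $\Lambda(w)\subseteq\Sigma$ be its set of letters. For $X\subseteq\Sigma$, let $w|X$ be obtained from $w$ by blanking all letters outside $X$.

\begin{dfn}
A \dft{pattern} is a string $w|X$ with $w\in W$ and $X\subseteq\Sigma$. For patterns $\rho$ and $\pi$, we write $\rho\preceq\pi$ if $\rho=\pi|X$ for some $X$. In this case $\pi\setminus\rho$ denotes the set $\Lambda(\pi)\setminus\Lambda(\rho)$.
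\end{dfn}

There are at most $2^d\abs W$ patterns, and they include $\bot^d$ and all words of $W$. Formula~\eqref{eqn:oracle} defines $\Omega_\pi$ for every pattern $\pi$, so a strategy can be played against a pattern. Given a strategy, let $A(\pi,t)$ be the set of letters in its first $t$ guesses against $\Omega_\pi$. Here play continues even after a correct guess.

\begin{lem}\label{lem:runs}
Fix a strategy.
\begin{enumerate}
\item If $\rho\preceq\pi$ and $A(\rho,t)$ is disjoint from $\pi\setminus\rho$, then $A(\pi,t)=A(\rho,t)$.
\item If the strategy is winning, $t\geq g$, $w\in W$, $\rho\preceq w$ and $\rho\neq w$, then $A(\rho,t)$ meets $w\setminus\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
Formula~\eqref{eqn:oracle} examines the target only by comparing its entries with letters of $u$. Hence $\Omega_\pi(u)=\Omega_\rho(u)$ whenever $u$ has no letter in $\pi\setminus\rho$. In item~1, it follows by induction that the two plays have the same first $t$ guesses. If item~2 failed, item~1 would show that $A(w,t)$ misses the nonempty set $w\setminus\rho$. But the strategy guesses $w$ against $\Omega_w$ within $g$ rounds.
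\end{proof}

\section{An Approximation Algorithm}

This section establishes the upper bound.

\begin{thm}\label{thm:alg}
For all fixed $d\geq1$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given $W\subseteq D\subseteq\Sigma^d$, finds a strategy that guesses every target within $(d+\varepsilon)\opt(D,W)$ guesses.
\end{thm}

Suppose that $g$ guesses suffice, and that the player knows a pattern $\pi$ of the target and keeps guessing words that are still possible. Until a new letter of the target is found, these words are disjoint outside $\Lambda(\pi)$. By Lemma~\ref{lem:runs}, each uses up one of the at most $dg$ letters of $A(\pi,g)$. So a new letter is found within $dg$ guesses. This can happen $d$ times, which gives a ratio of about $d^2$.

To pay $dg$ only once, the player should ask for letters in roughly the order in which a winning strategy does. Then, by item~1 of Lemma~\ref{lem:runs}, the letters already used up still count after the pattern grows. We obtain a fractional version of this order from a linear program.

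Fix a rational $\delta$ with $0<\delta\leq\min\set{1/6,\varepsilon/(8d)}$, and put
\[
B=\lceil d/\delta\rceil,\qquad \eta=\frac{\delta^3}{3d(B+d)^2},\qquad m=\lceil3/\eta\rceil .
\]
Let $R_B=0$, let $R_s=d+mR_{s+1}$ for $0\leq s<B$, and let $r=1+R_0+\dots+R_B$. All these numbers are constants. Given a game length $g$, put
\[
h=\lceil g/B\rceil,\qquad \ell=dh,\qquad Q=B\ell\leq d(g+B).
\]
For a vector $z$ indexed by $\Sigma$ and a set $Y\subseteq\Sigma$, we write $z(Y)=\sum_{a\in Y}z(a)$. Norms are Euclidean.

\subsection{A Relaxation}

We introduce a variable $x_{\pi,s}(a)\in[0,1]$ for each pattern $\pi$, each $s\in\set{0,\dots,B}$ and each $a\in\Sigma$. The constraints are
\begin{align}
&x_{\pi,0}=0,\quad x_{\pi,s}\leq x_{\pi,s+1},\quad x_{\pi,s+1}(\Sigma)-x_{\pi,s}(\Sigma)\leq\ell &&\text{for all $\pi$ and $s<B$,}\label{eqn:growth}\\
&\abs{x_{\pi,s}(a)-x_{\rho,s}(a)}\leq x_{\rho,s}(\pi\setminus\rho) &&\text{for all $\rho\preceq\pi$, $s$ and $a$,}\label{eqn:agree}\\
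&x_{\rho,B}(w\setminus\rho)\geq1 &&\text{for all $w\in W$ and $\rho\preceq w$, $\rho\neq w$.}\label{eqn:cover}
\end{align}
If there is a winning strategy, then by Lemma~\ref{lem:runs} we get a $0/1$ solution by letting $x_{\pi,s}$ be the indicator vector of $A(\pi,sh)$. Every solution satisfies $\norm{x_{\pi,s}}^2\leq x_{\pi,s}(\Sigma)\leq Q$.

We use the following Sherali--Adams lift $\mathrm{LP}(g)$ of this system. It has an unknown $\mu(\alpha)\geq0$ for each partial $0/1$ assignment $\alpha$ that sets at most $r$ variables. We write $\abs\alpha$ for the number of variables set, and $\mu(\alpha,y=b)$ for the unknown belonging to $\alpha$ extended by $y=b$. If $\alpha$ already sets $y$, this means $\mu(\alpha)$ when the two values agree and $0$ otherwise. We require $\mu(\varnothing)=1$ and, whenever $\abs\alpha<r$,
\begin{itemize}
\item $\mu(\alpha)=\mu(\alpha,y=0)+\mu(\alpha,y=1)$ for each variable $y$;
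\item $\sum_y c_y\,\mu(\alpha,y=1)\leq c\,\mu(\alpha)$ for each linear inequality $\sum_yc_y\,y\leq c$ making up \eqref{eqn:growth}--\eqref{eqn:cover}.
\end{itemize}
This program has polynomial size. A $0/1$ solution of \eqref{eqn:growth}--\eqref{eqn:cover} gives a feasible $\mu$, equal to $1$ on the assignments that agree with it and to $0$ on the others. Hence $\mathrm{LP}(g)$ is feasible for $g=\opt(D,W)$.

From now on, fix any $g$ and any feasible solution $\mu$ of $\mathrm{LP}(g)$. Call $\alpha$ \dft{admissible} if $\abs\alpha<r$ and $\mu(\alpha)>0$. For admissible $\alpha$, the values $\mu(\alpha,y=1)/\mu(\alpha)$ form a solution $x^\alpha$ of \eqref{eqn:growth}--\eqref{eqn:cover}.

A \dft{test tree} is a binary decision tree whose internal nodes are labeled with variables. We \emph{run it from $\alpha$} as follows. At a node labeled $y$, with current assignment $\beta$ (initially $\alpha$), extend $\beta$ by $y=b$ with probability $\mu(\beta,y=b)/\mu(\beta)$ and move to child $b$. If $\alpha$ is admissible and the depth is less than $r-\abs\alpha$, then the outcome $\beta$ is admissible, and $\Ex x^\beta=x^\alpha$ by induction on the depth. Consequently, for all $\pi$ and $s$,
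\begin{equation}\label{eqn:variance}
\Ex\norm{x^\beta_{\pi,s}-x^\alpha_{\pi,s}}^2=\Ex\norm{x^\beta_{\pi,s}}^2-\norm{x^\alpha_{\pi,s}}^2 .
\end{equation}

\begin{dfn}
An admissible $\alpha$ is \dft{$(\rho,s)$-stable} if $\abs\alpha\leq R_0+\dots+R_{s-1}$ and the outcome $\beta$ of every test tree of depth at most $R_s$, run from $\alpha$, satisfies $\Ex\norm{x^\beta_{\rho,s}-x^\alpha_{\rho,s}}^2\leq\eta Q$.
\end{dfn}

The next lemma is a fractional substitute for item~1 of Lemma~\ref{lem:runs}. It lets us enlarge the pattern and advance $s$ while losing little of the current vector.

\begin{lem}\label{lem:step}
Let $s<B$, let $\alpha$ be $(\rho,s)$-stable, and put $z=x^\alpha_{\rho,s}$. Suppose $\rho\preceq\pi$ and $z(\pi\setminus\rho)\leq1-\delta$. Then one can find in polynomial time a $(\pi,s+1)$-stable $\alpha'$ such that
\[
x^{\alpha'}_{\pi,s+1}=z+e+f,\qquad\text{where}\quad\norm e^2\leq3\eta Q/\delta,\quad f\geq0,\quad f(\Sigma)\leq\ell .
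\]
\end{lem}
\begin{proof}
Starting from $\alpha$, test the at most $d$ variables $x_{\rho,s}(a)$ with $a\in\pi\setminus\rho$. By the union bound, all of them are $0$ with probability at least $\delta$. Let $\alpha_0$ be this outcome. All assignments below have size at most $\abs\alpha+d+mR_{s+1}=\abs\alpha+R_s<r$.

For $0\leq j\leq m$, let $M_j$ be the maximum of $\Ex\norm{x^\beta_{\pi,s+1}}^2$ over test trees of depth at most $jR_{s+1}$ run from $\alpha_0$. Since $0\leq M_0\leq\dots\leq M_m\leq Q$, some $j<m$ has $M_{j+1}-M_j\leq\eta Q/3$. Let $T$ attain $M_j$, and let $\beta$ be its outcome.

Let $G(\beta)$ be the maximum of $\Ex\norm{x^{\beta'}_{\pi,s+1}-x^\beta_{\pi,s+1}}^2$ over test trees of depth at most $R_{s+1}$ run from $\beta$, where $\beta'$ denotes the outcome. Attaching a maximizing tree to each leaf of $T$ and using~\eqref{eqn:variance}, we get
\[
\Ex G(\beta)\leq M_{j+1}-M_j\leq\eta Q/3 .
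\]
Next, consider the tree that performs the initial tests and, if all of them give $0$, continues with $T$. Its depth is at most $R_s$, and when run from $\alpha$ it enters $T$ with probability at least $\delta$. The stability of $\alpha$ therefore gives
\[
\Ex\norm{x^\beta_{\rho,s}-z}^2\leq\eta Q/\delta .
\]
By Markov's inequality, each of the conditions $G(\beta)\leq\eta Q$ and $\norm{x^\beta_{\rho,s}-z}^2\leq3\eta Q/\delta$ fails with probability at most $1/3$. Hence some admissible extension $\alpha'$ of $\alpha_0$ with $\abs{\alpha'}\leq\abs\alpha+R_s$ satisfies both. Exhaustive search finds one, as there are only polynomially many assignments of constant size and test trees of constant depth.

The first condition says that $\alpha'$ is $(\pi,s+1)$-stable. Since $\alpha'$ extends $\alpha_0$, we have $x^{\alpha'}_{\rho,s}(\pi\setminus\rho)=0$, so $x^{\alpha'}_{\pi,s}=x^{\alpha'}_{\rho,s}$ by~\eqref{eqn:agree}. Take $e=x^{\alpha'}_{\rho,s}-z$ and $f=x^{\alpha'}_{\pi,s+1}-x^{\alpha'}_{\pi,s}$. The bound on $e$ is the second condition, and the bounds on $f$ follow from~\eqref{eqn:growth}.
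\end{proof}

\subsection{The Strategy}

Algorithm~\ref{alg:play} turns $\mu$ into a strategy, with all choices made in a fixed deterministic way. The guesses in line~\ref{ln:guess} are called \dft{main guesses}, and $X$ is the set of their letters. A \dft{candidate} is a word $w\in W$ with $w|X=\pi$; note that then $w\setminus\pi=\Lambda(w)\setminus X$. Guesses made to locate a letter are used for that purpose only.

The triple $(\alpha,\rho,s)$ is the \dft{anchor}, and an iteration of the outer loop is a \dft{stage}. A stage is \dft{interrupted} if a main guess finds a new letter of the target, and \dft{completed} otherwise. An interrupted stage keeps the old anchor. This ensures that the hypothesis of Lemma~\ref{lem:step} holds for the letters just found.

\begin{algorithm}[ht]
\caption{The strategy defined by a feasible solution $\mu$ of $\mathrm{LP}(g)$.}\label{alg:play}
\begin{algorithmic}[1]
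\STATE $X\leftarrow\varnothing$; \ $\pi\leftarrow\bot^d$; \ $(\alpha,\rho,s)\leftarrow(\varnothing,\bot^d,0)$
\WHILE{$\pi$ contains a blank}
\STATE obtain $\alpha'$ from Lemma~\ref{lem:step}; \ $z'\leftarrow x^{\alpha'}_{\pi,s+1}$; \ $\mathit{hit}\leftarrow\mathbf{false}$\label{ln:step}
\WHILE{$\mathit{hit}=\mathbf{false}$ and some candidate $w$ has $z'(w\setminus\pi)\geq1-\delta$}
\STATE guess $w$; \ $X\leftarrow X\cup\Lambda(w)$\label{ln:guess}
\IF{some letter of $w\setminus\pi$ occurs in the target}
\STATE locate all such letters and write them into $\pi$; \ $\mathit{hit}\leftarrow\mathbf{true}$
\ENDIF
\ENDWHILE
\IF{$\mathit{hit}=\mathbf{false}$}
\STATE $(\alpha,\rho,s)\leftarrow(\alpha',\pi,s+1)$
\ENDIF
\ENDWHILE
\STATE guess $\pi$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:correct}
For every target $w^*\in W$, the hypotheses of Lemma~\ref{lem:step} hold whenever line~\ref{ln:step} is reached. Algorithm~\ref{alg:play} guesses $w^*$ after at most $B$ completed stages and at most $d$ interrupted stages.
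\end{lem}
\begin{proof}
We show by induction that at the start of each stage,
\begin{enumerate}
\item $\pi=w^*|X$ and $\rho\preceq\pi$;
\item $\alpha$ is $(\rho,s)$-stable;
\item every candidate $w$ satisfies $x^\alpha_{\rho,s}(w\setminus\rho)<1-\delta$.
\end{enumerate}
These hold initially, because $x^\beta_{\rho,0}=0$ for every admissible $\beta$.

Suppose they hold at the start of a stage. The target is a candidate, so
\[
x^\alpha_{\rho,s}(\pi\setminus\rho)\leq x^\alpha_{\rho,s}(w^*\setminus\rho)<1-\delta .
\]
Since $\rho$ contains a blank, this and~\eqref{eqn:cover} show that $s<B$. Thus Lemma~\ref{lem:step} applies. The inner loop terminates because each main guess enlarges $X$, and item~1 is preserved by construction. After a completed stage, item~2 follows from Lemma~\ref{lem:step}, and item~3 is the exit condition of the inner loop. After an interrupted stage, the anchor is unchanged and the set of candidates has only shrunk, so both items persist.

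A completed stage increases $s$, and an interrupted stage fills at least one blank. This bounds the number of stages. When no blank remains, $\pi=w^*$.
\end{proof}

\begin{lem}\label{lem:count}
For every target, Algorithm~\ref{alg:play} makes at most $(1+4\delta)Q$ main guesses.
\end{lem}
\begin{proof}
Let $k$ be the total number of main guesses, so that $\abs X\leq dk$ throughout. Put
\[
\Delta=\sqrt{dk\cdot3\eta Q/\delta}=\frac{\delta\sqrt{kQ}}{B+d}.
\]
By the Cauchy--Schwarz inequality, each vector $e$ given by Lemma~\ref{lem:step} satisfies $\abs{e(Y)}\leq\Delta$ for every set $Y$ of at most $dk$ letters.

We track the potential $x^\alpha_{\rho,s}(X)$, which starts at $0$ and never exceeds $Q$. Consider a stage that starts with the set $X$ and the vector $z=x^\alpha_{\rho,s}$, makes $k'$ main guesses, and adds the set $Y$ of new letters to $X$. The new letters of the $k'$ guesses partition $Y$, so $z'(Y)\geq(1-\delta)k'$. Write $z'=z+e+f$ as in Lemma~\ref{lem:step}. If the stage is completed, the new potential is
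\[
z'(X)+z'(Y)\geq z(X)+(1-\delta)k'-\Delta .
\]
If the stage is interrupted, the new potential is
\[
z(X)+z(Y)=z(X)+z'(Y)-e(Y)-f(Y)\geq z(X)+(1-\delta)k'-\Delta-\ell .
\]
Sum over the stages, using Lemma~\ref{lem:correct} and $d\ell=dQ/B\leq\delta Q$. We obtain
\[
(1-\delta)k\leq Q+d\ell+(B+d)\Delta\leq(1+\delta)Q+\delta\sqrt{kQ}\leq(1+\delta)Q+\tfrac\delta2(k+Q).
\]
Therefore $k\leq\frac{1+3\delta/2}{1-3\delta/2}\,Q\leq(1+4\delta)Q$, since $\delta\leq1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $c=2dB+d^2+1$. If $\opt(D,W)\leq2c/\varepsilon$, we detect this and find an optimal strategy by Fact~\ref{fact:ros}. Otherwise, find the least $g\geq1$ for which $\mathrm{LP}(g)$ is feasible, together with a solution $\mu$. Then $g\leq\opt(D,W)\leq\abs W$. Besides its main guesses, Algorithm~\ref{alg:play} makes at most $d^2$ guesses to locate letters and one final guess. By Lemmas~\ref{lem:correct} and~\ref{lem:count}, it finds every target within
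\[
(1+4\delta)d(g+B)+d^2+1\leq(d+\varepsilon/2)g+c\leq(d+\varepsilon)\opt(D,W)
\]
guesses. All its guesses lie in $W\subseteq D$. It runs in polynomial time, so simulating it on each target produces its whole decision tree in polynomial time.
\end{proof}

\section{NP-Completeness and Inapproximability}

We turn to lower bounds. We say that \dft{the factor $c$ is NP-hard for length $d$} if, given an instance with word length $d$ and $D=W$, it is NP-hard to distinguish $\opt(W,W)\leq g$ from $\opt(W,W)>cg$.

\begin{thm}\label{thm:npc}
For every fixed $d\geq2$, $\WS$ is NP-complete on instances with word length $d$, even if $D=W$.
\end{thm}

\begin{thm}\label{thm:gap}
Let $\varepsilon>0$.
\begin{enumerate}
\item Assuming the UGC, the factor $d-\varepsilon$ is NP-hard for every length $d\geq2$.
\item Unconditionally, the factor $(d-1)^2/d-\varepsilon$ is NP-hard for every length $d\geq3$.
\end{enumerate}
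\end{thm}

\subsection{Domination}

A subset of $W$ is \dft{dominating} if every word of $W$ shares a letter with one of its members. Let $\gamma(W)$ be the least size of a dominating set. Let $W_K$ be the union of $K$ copies of $W$ over disjoint alphabets.

\begin{lem}\label{lem:copies}
$K\gamma(W)\leq\opt(W_K,W_K)\leq K\gamma(W)+\abs W$.
\end{lem}
\begin{proof}
Clearly $\gamma(W_K)=K\gamma(W)$. By item~2 of Lemma~\ref{lem:runs}, the first $g$ guesses of a winning strategy against $\Omega_{\bot^d}$ form a dominating set. This proves the lower bound. For the upper bound, guess the words of a minimum dominating set until a response is nonzero. This identifies the copy containing the target. Then guess all words of that copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:npc}]
Membership in NP is part of Fact~\ref{fact:ros}. Given a graph and an integer $k$, it is NP-hard to decide whether some set of at most $k$ edges meets every edge~\cite{YG}. Let $W$ contain one word $uv\cdots v$ of length $d$ for each edge $\set{u,v}$. The question is then whether $\gamma(W)\leq k$. By Lemma~\ref{lem:copies} with $K=\abs W+1$, this holds if and only if $\opt(W_K,W_K)\leq Kk+\abs W$.
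\end{proof}

\subsection{A Gap for Domination}

A \dft{unique game} with $L$ labels is a bipartite multigraph $(U,V,E)$ with a permutation $\varphi_e$ of $[L]=\set{1,\dots,L}$ for each edge $e$. A labeling $\lambda\colon U\cup V\to[L]$ satisfies $e=(u,v)$ if $\varphi_e(\lambda(u))=\lambda(v)$. We use the UGC~\cite{Khot} through the following consequence.

\begin{fact}[{Khot and Regev~\cite[Section 3]{KR}}]\label{fact:ug}
Assume the UGC. For every $\zeta>0$ there is $L\geq2$ such that the following cases are NP-hard to distinguish, for unique games with $L$ labels in which all vertices of $U$ have the same positive degree.
\begin{description}
\item[Yes:] For some $U_0\subseteq U$ with $\abs{U_0}\geq(1-\zeta)\abs U$, some labeling satisfies all edges incident with $U_0$.
\item[No:] No labeling satisfies more than a $\zeta$ fraction of the edges.
\end{description}
\end{fact}

We recall some standard notions~\cite[Chapter 8]{OD}. Give $\Z_q^L$ the uniform measure. A real function $F$ on $\Z_q^L$ has an orthogonal (Efron--Stein) decomposition $F=\sum_{S\subseteq[L]}F_S$. Averaging $F$ over the coordinates in a set $J$ removes exactly the terms with $S\cap J\neq\varnothing$. The \dft{influence} $\Inf_i(F)=\sum_{S\ni i}\Ex F_S^2$ is a convex function of $F$. The \dft{noise operator} $T_\xi$ averages $F$ over resampling each coordinate independently with probability $\xi$, so that $T_\xi F=\sum_S(1-\xi)^{\abs S}F_S$. If $F$ takes values in $[0,1]$, then so does $T_\xi F$, each influence is at most $1$, and
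\begin{equation}\label{eqn:total}
\sum_i\Inf_i(T_\xi F)=\sum_S\abs S(1-\xi)^{2\abs S}\Ex F_S^2\leq1/\xi .
\end{equation}
For a distribution $\nu$ on $\Z_q^d$, let $\Ex_\nu$ denote expectation over strings $z^1,\dots,z^d\in\Z_q^L$ whose columns $(z^1(i),\dots,z^d(i))$ are independent samples from $\nu$.

\begin{fact}[{Mossel~\cite[Theorem 1.14]{Mos}, special case}]\label{fact:mossel}
Let $\nu$ have uniform marginals. Suppose that for every partition of its $d$ entries into two nonempty groups, the maximal correlation between a function of one group and a function of the other is less than $1$. For every $\kappa>0$ there are $\tau,\sigma>0$, independent of $L$, such that every $F\colon\Z_q^L\to[0,1]$ with $\Ex F\geq\kappa$ and $\max_i\Inf_i(F)\leq\tau$ satisfies $\Ex_\nu\prod_{j=1}^dF(z^j)\geq\sigma$.
\end{fact}

Fix integers $d,b\geq2$. Let $q=db$ and $P=\set{0,1,\dots,b}\subseteq\Z_q$. We define $\nu$ as follows. Choose one of the $d$ entries uniformly at random, and give it a uniform value in $P$. Give the other entries independent values with distribution
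\[
\omega(a)=\frac d{d-1}\left(\frac1q-\frac{\mathbf 1[a\in P]}{d(b+1)}\right),\qquad a\in\Z_q .
\]
The marginals of $\nu$ are uniform. Since $\omega$ is positive everywhere, the support of $\nu$ consists of all tuples with at least one entry in $P$. The next lemma adds a standard smoothing step (cf.~\cite{Mos}) to Fact~\ref{fact:mossel}.

\begin{lem}\label{lem:influence}
For this $\nu$ and every $\kappa>0$ there are $\tau,\xi>0$, independent of $L$, with the following property. If $F\colon\Z_q^L\to[0,1]$ satisfies $\Ex F\geq\kappa$ and $\Ex_\nu\prod_jF(z^j)=0$, then $\Inf_i(T_\xi F)>\tau$ for some $i$.
\end{lem}
\begin{proof}
If two complementary groups of entries had maximal correlation $1$, a nonconstant function of the first would almost surely equal a function of the second. This is impossible, because the all-zero value of the second group occurs together with every value of the first. So Fact~\ref{fact:mossel} applies and gives $\tau$ and $\sigma$.

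Let $\nu_j$ be the uniform distribution on the tuples that vanish outside entry $j$. These tuples lie in the support of $\nu$. Hence, for some $\theta\in(0,1)$ and all $j$, we can write $\nu=\theta\nu_j+(1-\theta)\nu_j'$, where $\nu'_j$ is a distribution with uniform $j$th marginal. Fix $j$, sample each column from this mixture, and let $J$ be the set of columns drawn from $\nu_j$. Given $J$, the string $z^j$ is uniform, and its restriction to $J$ is independent of all the other entries of all the strings.

Let $H=F-T_\xi F$, so that $\Ex H_S^2\leq\xi^2\abs S^2\Ex F_S^2$. Let $G$ be any $[0,1]$-valued function of the strings other than $z^j$. Averaging first over the coordinates of $z^j$ in $J$ and then applying the Cauchy--Schwarz inequality gives
\[
\abs{\Ex_\nu\bigl[H(z^j)\,G\bigr]}\leq\Bigl(\sum_S(1-\theta)^{\abs S}\Ex H_S^2\Bigr)^{1/2}\leq\xi\max_{k\geq0}k(1-\theta)^{k/2}.
\]
Choose $\xi\in(0,1)$ so that the right side is less than $\sigma/d$. Replacing $F$ by $T_\xi F$ in one factor at a time, we get $\Ex_\nu\prod_jT_\xi F(z^j)<\sigma$. Since $\Ex T_\xi F\geq\kappa$, Fact~\ref{fact:mossel} shows that $T_\xi F$ has an influence greater than $\tau$.
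\end{proof}

\begin{lem}\label{lem:ug}
Assume the UGC, and let $d\geq2$ and $1<c<d$. Given $W\subseteq\Sigma^d$ and a rational $k$, it is NP-hard to distinguish $\gamma(W)\leq k$ from $\gamma(W)>ck$.
\end{lem}
\begin{proof}
Choose $b\geq2$ and a rational $\kappa>0$ such that $1-2\kappa\geq c\,(1/d+1/q+\kappa)$, where $q=db$. Take $\tau$ and $\xi$ from Lemma~\ref{lem:influence}, and apply Fact~\ref{fact:ug} with $\zeta<\min\set{\kappa,\kappa\tau^2\xi/4}$. Given a unique game, let
\[
\Sigma=U\times\Z_q^L,\qquad k=\Bigl(\frac1d+\frac1q+\kappa\Bigr)\frac{\abs\Sigma}d .
\]
For an edge $e=(u,v)$ and $z\in\Z_q^L$, let $\langle e,z\rangle$ be the letter $(u,z\circ\varphi_e)$. The list $W$ consists of all words
\begin{equation}\label{eqn:word}
\langle e_1,z^1\rangle\,\langle e_2,z^2\rangle\cdots\langle e_d,z^d\rangle
\end{equation}
such that
\begin{itemize}
\item the edges $e_1,\dots,e_d$, not necessarily distinct, have the same endpoint $v\in V$, and
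\item for every $i\in[L]$ there is a $j$ with $z^j(i)\in P$.
\end{itemize}
As $d$, $q$ and $L$ are constants, the construction takes polynomial time.

\emph{Yes case.} Let $U_0$ and the labeling $\lambda$ be as in Fact~\ref{fact:ug}, and put
\[
C=\set{(u,y)\in\Sigma: u\notin U_0\text{ or }y(\lambda(u))\in P}.
\]
Then $\abs C\leq(\zeta+\abs P/q)\abs\Sigma\leq dk$. Every word~\eqref{eqn:word} has a letter in $C$. This is clear if some $e_j=(u_j,v)$ has $u_j\notin U_0$. Otherwise all the $e_j$ are satisfied. Choosing $j$ with $z^j(\lambda(v))\in P$, we get $(z^j\circ\varphi_{e_j})(\lambda(u_j))=z^j(\lambda(v))\in P$.

We now partition $C$ into letter sets of words of $W$. Fix $u\in U$. Let $t\in\Z_q^L$ have every entry equal to $b$, except that $t(\lambda(u))=0$ if $u\in U_0$. The map $(u,y)\mapsto(u,y+t)$ preserves the part of $C$ with first component $u$. Since $L\geq2$, its orbits have size exactly $d$. Along an orbit, a coordinate $i$ with $t(i)=b$ runs through a coset of $b\Z_q$, and so takes a value in $P$. The remaining coordinate, if any, lies in $P$ by the definition of $C$. Thus each orbit, listed in any order, is a word~\eqref{eqn:word} in which $e_1=\dots=e_d$ is an edge at $u$. The resulting $\abs C/d$ words form a dominating set, so $\gamma(W)\leq k$.

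\emph{No case.} We use the usual decoding by influences~\cite{KKMO}. Suppose that $\gamma(W)\leq ck$, so that $\gamma(W)\leq(1-2\kappa)\abs\Sigma/d$. Let $I$ be the set of letters not used by a fixed minimum dominating set. Then $\abs I\geq2\kappa\abs\Sigma$, and no word of $W$ has all its letters in $I$. Define
\[
f_u(y)=\mathbf 1[(u,y)\in I],\qquad F_v(z)=\Ex_{e=(u,v)}f_u(z\circ\varphi_e),
\]
where $e$ is a uniform edge at $v$. If $z^1,\dots,z^d$ have all their columns in the support of $\nu$, then every term in the expansion of $\prod_jF_v(z^j)$ corresponds to a word~\eqref{eqn:word}, and therefore vanishes. Hence $\Ex_\nu\prod_jF_v(z^j)=0$.

Call $v$ \emph{good} if $\Ex F_v\geq\kappa$. For a uniform edge $(u,v)$, the vertex $u$ is uniform in $U$, so the average of $\Ex F_v$ is $\abs I/\abs\Sigma\geq2\kappa$. It follows that at least a $\kappa$ fraction of the edges end in good vertices. Give each good $v$ a label $\lambda(v)$ with $\Inf_{\lambda(v)}(T_\xi F_v)>\tau$, as provided by Lemma~\ref{lem:influence}. By convexity,
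\[
\Ex_{e=(u,v)}\Inf_{\varphi_e^{-1}(\lambda(v))}(T_\xi f_u)>\tau .
\]
So for at least a $\tau/2$ fraction of the edges $e=(u,v)$ at $v$, the label $\varphi_e^{-1}(\lambda(v))$ lies in the set $N_u=\set{i:\Inf_i(T_\xi f_u)\geq\tau/2}$. By~\eqref{eqn:total}, $\abs{N_u}\leq2/(\tau\xi)$. Give each $u$ with $N_u\neq\varnothing$ a uniform label from $N_u$, and label all other vertices arbitrarily. The expected fraction of satisfied edges is at least $\kappa\cdot(\tau/2)\cdot(\tau\xi/2)>\zeta$, a contradiction.
\end{proof}

For the unconditional bound we use the hardness of hypergraph vertex cover.

\begin{fact}[Dinur, Guruswami, Khot and Regev~\cite{DGKR}]\label{fact:dgkr}
Let $d\geq3$ and $\kappa>0$. Given a $d$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish the case that some vertex cover has size at most $(1+\kappa)n/(d-1)$ from the case that every vertex cover has size at least $(1-\kappa)n$.
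\end{fact}

\begin{lem}\label{lem:unconditional}
For $d\geq3$ and $1<c<(d-1)^2/d$, the conclusion of Lemma~\ref{lem:ug} holds without the UGC.
\end{lem}
\begin{proof}
Take $(d-1)M$ disjoint copies of a hypergraph from Fact~\ref{fact:dgkr}, and write each hyperedge as a word. For each original vertex $v$, introduce a new letter $*_v$ and split the copies of $v$ into $M$ groups of size $d-1$. For each group, add the word consisting of $*_v$ followed by the group. Call the resulting list $W$.

Given a vertex cover $C$, take all $M$ words containing $*_v$ for each $v\in C$, and one such word for each $v\notin C$. These words are dominating. So in the first case of Fact~\ref{fact:dgkr}, $\gamma(W)\leq M(1+\kappa)n/(d-1)+n$. Conversely, the letters of a dominating set include a vertex cover of every copy. So in the second case, $\gamma(W)\geq(d-1)M(1-\kappa)n/d$. The ratio of the two bounds exceeds $c$ for a small enough constant $\kappa$ and a large enough constant $M$.
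\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $c'$ be the factor claimed; we may assume $c'>1$. Apply Lemma~\ref{lem:ug} or Lemma~\ref{lem:unconditional} with some $c>c'$. Since $\gamma(W)\geq1$, we may assume $k\geq1$. Choose a constant integer $N$ with $c'(1+1/N)\leq c$, and let $K=N\abs W$ and $g=\lfloor Kk\rfloor+\abs W$. Then $g\leq(1+1/N)Kk$. By Lemma~\ref{lem:copies}, $\gamma(W)\leq k$ implies $\opt(W_K,W_K)\leq g$, while $\gamma(W)>ck$ implies $\opt(W_K,W_K)>cKk\geq c'g$.
\end{proof}

\subsection{Small Alphabets}

The instances above have short words and large alphabets. Our last result concerns the opposite situation. The set cover reduction of~\cite{LS} gives each element a private letter. We show that $k+2$ shared letters can do the same job, where $k$ is the size of the cover.

\begin{thm}\label{thm:alphabet}
With the word length part of the input, $\WS$ is W[2]-hard parameterized by $\abs\Sigma$, even if $D=W$.
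\end{thm}
\begin{proof}
Deciding whether a nonempty set $E$ is covered by at most $k$ members of a family of nonempty subsets is W[2]-hard in the parameter $k\geq1$~\cite{DF}. Let $\Sigma=\set{\mathtt a,\mathtt b,\mathtt c_1,\dots,\mathtt c_{k+2}}$ and $g=k+1$. The positions are the pairs in $E\times[k+2]$, together with two extra positions. For each set $S$ of the family, the word $u_S$ has $\mathtt a$ at all $(e,j)$ with $e\in S$ and $\mathtt b$ elsewhere. For each pair $(e,j)$, the word $w_{e,j}$ has $\mathtt a$ at $(e,j)$ and $\mathtt c_j$ elsewhere. Let $D=W$ consist of all these words.

Given a cover by at most $k$ sets, guess their words $u_S$. If the extra positions are marked $2$ in the first response, the target is a word over $\set{\mathtt a,\mathtt b}$, and that response determines it. Otherwise the target is some $w_{e,j}$, and it is determined by the mark $2$ at $(e,j)$ when a set containing $e$ is guessed. In both cases $k+1$ guesses suffice.

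Suppose there is no such cover. Answer each of the first $k$ guesses of a strategy with a $1$ at the first occurrence of $\mathtt a$ and with $0$ elsewhere. Some element $e$ lies in none of the sets guessed, and at least two letters $\mathtt c_j,\mathtt c_{j'}$ appear in no guess. By~\eqref{eqn:oracle}, both $w_{e,j}$ and $w_{e,j'}$ produce exactly these responses. Neither has been guessed, so the last guess fails for one of them.
\end{proof}

\section{Conclusion and Questions}

Our results leave the following questions unanswered.
\begin{enumerate}
\item The exponent of the running time in Theorem~\ref{thm:alg} grows rapidly with $d$ and $1/\varepsilon$. Can it be made an absolute constant? Can the ratio $d$ itself be attained in polynomial time?
\item Rosenbaum~\cite{Ros} also proposed minimizing the expected number of guesses for a random target. What is the approximation threshold of that problem for words of length $d$?
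\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem{CLS} F. Cicalese, E. Laber and A. Saettler. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In \emph{ICML}, 2014.

\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34(5), 2005.

\bibitem{DF} R. Downey and M. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem{DLM} S. Dudycz, M. Lewandowski and J. Marcinkowski. Tight approximation ratio for minimum maximal matching. In \emph{IPCO}, 2019. arXiv:1811.08506.

\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.

\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37(1), 2007.

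\bibitem{KR} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{J. Comput. Syst. Sci.} 74(3), 2008.

\bibitem{LS} D. Lokshtanov and B. Subercaseaux. Wordle is NP-hard. In \emph{FUN}, LIPIcs 226, 19:1--19:8, 2022. arXiv:2203.16713.

\bibitem{Mos} E. Mossel. Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.} 19(6), 2010. arXiv:math/0703683.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, September 2026. \url{https://github.com/openai/math}.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{Ros} W. Rosenbaum. Finding a winning strategy for Wordle is NP-complete. arXiv:2204.04104, 2022.

\bibitem{SA} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3(3), 1990.

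\bibitem{YG} M. Yannakakis and F. Gavril. Edge dominating sets in graphs. \emph{SIAM J. Appl. Math.} 38(3), 1980.

\end{thebibliography}

\end{document}
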